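# PCA of high dimensional random walks with a growing number of components

Claude

*Autonomous unpublished manuscript*

## Abstract

The leading PCA projections of a high dimensional random walk are cosines, so pairs of them trace out Lissajous curves. In this paper we determine how many components behave in this way. We assume only that the steps are independent and identically distributed, with zero mean and finite variance. We bound the error of the $k$th component by an explicit quantity $\delta_k$, and prove that each of the first $k$ components has the predicted shape and variance if and only if $\delta_k\to0$. The threshold depends both on the dimension and on the fluctuations of the step length. We also show that the law $6/(\pi^2k^2)$ for the explained variance survives far past this threshold. Finally, under a moment condition, we find the limit at the threshold itself. There the projections are random superpositions of cosines, given by the eigenvectors of an explicit infinite random matrix.

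## 1 Introduction

A trajectory with millions of coordinates, such as the parameters of a neural network during training, can be looked at only after it has been projected into a few dimensions. Principal component analysis (PCA) is a common way to choose the projection (Lorch, 2016; Li et al., 2018). The resulting pictures are smooth and orderly, but so are pictures made from accumulated noise. To read them, one has to know what a random walk would have produced.

The principal axes of high dimensional walks were studied by Rudnick et al. (1987) and Moore & Ahmed (2017). Antognini & Sohl-Dickstein (2018) let the dimension $d$ and then the length $n$ tend to infinity. They found that the $k$th component explains a fraction $6/(\pi^2k^2)$ of the variance and that the projection onto it is a cosine. Onatski & Wang (2021) proved this when $n$ and the effective rank grow together, for steps forming a linear process in independent innovations with bounded fourth moments. Zhang et al. (2018) and Liu & Wang (2023) obtained central limit theorems for the leading eigenvalues, and Kabluchko & Marynych (2022) found the limit of the path as a metric space. These results describe a fixed number of components.

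More is known when the coordinates of the walk are independent copies of one process, since the problem is then functional PCA with sample size $d$. Given enough moments, the relative perturbation bounds of Wahl (2019) and Jirak & Wahl (2023) reach indices of order $\sqrt d$, up to logarithmic factors. See Yan & Yao (2026) for minimax theory in functional PCA.

In this paper we find the exact range of validity for every step distribution, with arbitrary dependence between coordinates. Let a step $\xi$ have mean zero and covariance $\Sigma$ with $\operatorname{Tr}\Sigma=1$, and put $D=|\xi|^2-1$. Define

$$\delta_k^2=k^2\operatorname{Tr}\Sigma^2+n\,\mathbb E\min\{1,(kD/n)^2\}+\big(k\,\mathbb E[D;\,D>n/k]\big)^2. \tag{1}$$

For $k\le n/2$ we prove that the $k$th component has error $O(\delta_k)$, with an absolute constant and no logarithm (Theorem 1). We then prove that $\delta_k\to0$ is necessary and sufficient for the first $k$ components to be accurate (Theorem 2). The last two terms of (1) matter: if the step length has a fixed nonconstant distribution, the prediction fails within order $\sqrt n$ components, however large the dimension. We go on to show that the rate is sharp (Theorem 4) and to identify the limit in the critical window (Theorem 5).

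Our approach starts from the exact sine and cosine decomposition also used by Onatski & Wang (2021). To avoid the logarithm of relative perturbation theory, we insert the steps into a resolvent one at a time and control the resulting martingales. In the critical window we use weighted norms like those of Wahl (2019), applied one dyadic scale at a time. The scale $\sqrt n$ is familiar from disordered harmonic chains (Matsuda & Ishii, 1970), which correspond to exactly orthogonal steps. A related critical limit in one dimension was found by Kritchevski et al. (2012). Random perturbations of an equally spaced diagonal go back to Wigner (1955).

## 2 PCA of random walks with arbitrary steps

### 2.1 Preliminaries

Let $n\ge8$ and $N=n-1$. The walk has positions $X_1,\dots,X_n\in\mathbb R^d$, where $X_{t+1}=X_t+\xi_t$ and the $\xi_t$ are independent copies of $\xi$. By restricting to the range of $\Sigma$, we may assume that $\Sigma$ is invertible. Write

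$$\tau=\operatorname{Tr}\Sigma^2,\qquad D_t=|\xi_t|^2-1,\qquad m_k=k\,\mathbb E[D;\,D>n/k].$$

We use $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $e_t$ for coordinate vectors. The positive constants $c,C$, and those implied by $\asymp$, are absolute unless stated otherwise.

Let $R$ have rows $\xi_t$, and let $\nabla$ be the $N\times n$ matrix with $(\nabla u)_t=u_{t+1}-u_t$. Then $L=\nabla\nabla^T$ is tridiagonal with entries $2$ and $-1$, and $\nabla^TL^{-1}\nabla$ is the centering matrix. The centered trajectory is therefore $\hat X=\nabla^TL^{-1}R$, and

$$\Gamma:=\hat X\hat X^T=\nabla^TL^{-1}(I+W)L^{-1}\nabla,\qquad W=RR^T-I.$$

For $1\le j\le N$ put

$$s_j(t)=\sqrt{\tfrac2n}\sin\tfrac{\pi jt}{n},\qquad u_j(t)=\sqrt{\tfrac2n}\cos\tfrac{\pi j(t-1/2)}{n},\qquad \mu_j=4\sin^2\tfrac{\pi j}{2n},\qquad\lambda_j=\mu_j^{-1}.$$

Since $Ls_j=\mu_js_j$ and $\nabla u_j=-\sqrt{\mu_j}\,s_j$, we have

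$$u_i^T\Gamma u_j=\sqrt{\lambda_i\lambda_j}\,(1_{i=j}+w_{ij}),\qquad w_{ij}=s_i^TWs_j. \tag{2}$$

We also use $\mu_x$ for real $x$. For $0\le y<x\le n$ and $y\le2n/3$,

$$\mu_x-\mu_y=4\sin\tfrac{\pi(x+y)}{2n}\sin\tfrac{\pi(x-y)}{2n}\asymp\frac{x^2-y^2}{n^2}. \tag{3}$$

The entries of $W$ above the diagonal are centered and uncorrelated, with variance $\tau$. When an index $k$ has been fixed, $W'$ denotes $W$ with each diagonal entry $D_t$ replaced by $D_t1_{D_t\le n/k}$, and $w'_{ij}=s_i^TW's_j$.

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$, with unit eigenvectors $\hat u_k$. The projection of the centered trajectory onto the $k$th PCA component is $\hat\lambda_k^{1/2}\hat u_k$. Let $\theta_k$ be the angle between the lines spanned by $\hat u_k$ and $u_k$, and define

$$\mathrm{err}_k=\min\Big\{1,\ \sin\theta_k+k\,\big|\hat\lambda_k/\lambda_k-1\big|\Big\}.$$

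The factor $k$ measures the eigenvalue error in units of the distance between neighboring eigenvalues.

### 2.2 Building the resolvent one step at a time

Fix $k\le n/2$ with $\delta:=\delta_k\le1$. We work midway between the $k$th and $(k+1)$th frequencies. Put

$$h=k/n,\qquad\vartheta=\pi(k+\tfrac12)/n,\qquad\mu=\mu_{k+1/2}\asymp h^2,\qquad K=\frac\mu h(L-\mu)^{-1}.$$

The matrix $K$ is symmetric and has exactly $k$ negative eigenvalues. Its entries are

$$K_{st}=\frac{2\tan(\vartheta/2)}{h\sin n\vartheta}\,\sin(\vartheta s)\sin(\vartheta(n-t)),\qquad s\le t.$$

The prefactor is bounded because $|\sin n\vartheta|=1$. Consecutive entries of a column, extended by zero at $0$ and $n$, differ by at most $Ch$.

Let $F=[\,e_N/\sin\vartheta,\ (n\mu)^{-1/2}\nabla\,]$, an $N\times(n+1)$ matrix, and let $b_t=\sin(\vartheta(n-t))\,e_1\in\mathbb R^{n+1}$. The formula for $K$ gives

$$|K_{tt}|+|F^TKe_t|\le C,\qquad (Ke_t)_s=(KFb_t)_s\quad\text{for }s\le t. \tag{4}$$

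On the space of vectors with mean zero, our goal is to estimate

$$\mathcal R=k^{-1}(I-\mu\Gamma)^{-1}=(n\mu)^{-1}\nabla^T(K^{-1}-hW)^{-1}\nabla.$$

We compare it with $\mathcal R_0=(n\mu)^{-1}\nabla^TK\nabla$ and with the first order correction $\mathcal R_1=(n\mu)^{-1}\nabla^TK(hW')K\nabla$.

#### 2.2.1 The recursion

Regard $\mathbb R^N$ and $\mathbb R^d$ as orthogonal subspaces of $\mathbb R^{N+d}$. With $z_t=\sqrt h\,\xi_t$, set

$$M_0=K^{-1}\oplus I_d,\qquad M_t=M_{t-1}+he_te_t^T-e_tz_t^T-z_te_t^T,\qquad G_t=M_t^{-1}.$$

The Schur complement of $I_d$ in $M_t$ is $K^{-1}-hW_t$, where $W_t$ is the leading $t\times t$ block of $W$ padded with zeros. Suppose that $G_{t-1}$ exists, and write

$$x_t=G_{t-1}e_t,\quad y_t=G_{t-1}z_t,\quad g_t=e_t^Tx_t,\quad\alpha_t=e_t^Ty_t,\quad\beta_t=z_t^T(G_{t-1}-G_0)z_t.$$

Whenever the denominator below is nonzero, $G_t$ exists and the Woodbury formula gives

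$$G_t-G_{t-1}=\frac{(hD_t+\beta_t)x_tx_t^T+(1-\alpha_t)(x_ty_t^T+y_tx_t^T)+g_ty_ty_t^T}{(1-\alpha_t)^2-g_t(hD_t+\beta_t)}. \tag{5}$$

We follow this recursion through the matrices

$$\mathcal E=F\oplus(Nh\Sigma)^{1/2},\qquad S_t=\mathcal E^T(G_t-G_0)\mathcal E.$$

We have $z_t=\mathcal E\zeta_t$, where $\zeta_t=(0,(N\Sigma)^{-1/2}\xi_t)$ has covariance at most $I/N$. Also $\mathbb E|\mathcal E^Tz_t|^2=Nh^2\tau\le\delta^2/N$. Put $a_t=(F^TKe_t,0)$, and pad $b_t$ with zeros in the same way.

On $\mathbb R^N$, the matrix $M_0-M_{t-1}$ sees only the first $t-1$ coordinates. The identity $G_{t-1}-G_0=G_{t-1}(M_0-M_{t-1})G_0$ and (4) therefore give $(G_{t-1}-G_0)e_t=(G_{t-1}-G_0)\mathcal Eb_t$. Consequently

$$\begin{aligned}\bar x_t&:=\mathcal E^Tx_t=a_t+S_{t-1}b_t,&g_t&=K_{tt}+b_t^TS_{t-1}b_t,\\ \bar y_t&:=\mathcal E^Ty_t=\mathcal E^Tz_t+S_{t-1}\zeta_t,&\alpha_t&=b_t^T\bar y_t.\end{aligned} \tag{6}$$

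Define

$$r_t^2=\min\{1,h^2D_t^2\}+|\bar y_t|^2+|\beta_t|,\qquad \varrho_t=\sum_{s\le t}r_s^2.$$

For a small absolute constant $c_0$, let $T$ be the first $t\le N$ at which $\varrho_t>c_0^2$ or, failing that, $|S_t|>1$. Put $T=N+1$ if there is no such $t$. All sums over steps in the estimates below are stopped at $\min(T,N)$.

For $t\le T$, (6) gives $|\bar x_t|+|g_t|\le C$ and $|\alpha_t|\le r_t$. If also $r_t\le c_0$, the denominator in (5) is $1+O(r_t)$. In particular $G_t$ exists, so $T$ is a well defined stopping time. For such $t$,

$$G_t-G_{t-1}=\mathcal L_t+O(r_t^2)\,x_tx_t^T+O(r_t)\,(x_ty_t^T+y_tx_t^T)+O(1)\,y_ty_t^T, \tag{7}$$

where

$$\mathcal L_t=\tilde D_tx_tx_t^T+x_ty_t^T+y_tx_t^T,\qquad\tilde D_t=hD_t1_{hD_t\le1}.$$

The $O(\cdot)$ terms are scalars, and their bounds do not depend on $c_0$ once it is small. We use this definition of $\mathcal L_t$ for all $t\le\min(T,N)$.

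Let $\mathbb E_{t-1}$ denote conditional expectation given the first $t-1$ steps. For adapted vectors or matrices $Y_1,\dots,Y_N$, write

$$[Y_t]=\mathbb E_{t-1}|Y_t|^2+N\,|\mathbb E_{t-1}Y_t|^2.$$

Then

$$\mathbb E\max_t\Big|\sum_{s\le t}Y_s\Big|^p\le C\,\mathbb E\Big(\sum_t[Y_t]\Big)^{p/2},\qquad p=1,2. \tag{8}$$

For the martingale part this is Doob's inequality when $p=2$ and the inequality of Lenglart (1977) when $p=1$. For the drift it is Cauchy–Schwarz.

In our case $x_t$ is determined by the past and $y_t$ has conditional mean zero. By (1) and (6),

$$[\tilde D_t]\le2\delta^2/N,\qquad[\bar y_t]\le2(\delta^2+|S_{t-1}|^2)/N. \tag{9}$$

#### 2.2.2 The quadratic term is small

We first bound $\beta_t$. Fix a deterministic $\phi\in\mathbb R^d$, and put $\rho=|\mathcal E^T\phi|$ and $p_t=\mathcal E^T(G_t-G_0)\phi$. Then

$$\phi^Tx_t=b_t^Tp_{t-1},\qquad\phi^Ty_t=\zeta_t^T(\mathcal E^T\phi+p_{t-1}).$$

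For $t\le T$ it follows that

$$[\phi^Ty_t]+[\mathcal E^T\mathcal L_t\phi]\le\frac CN(\rho^2+|p_{t-1}|^2),\qquad[\phi^T\mathcal L_t\phi]\le\frac CN(\rho^2+|p_{t-1}|^2)^2. \tag{10}$$

For $t<T$, the remainder terms in (7) contribute to $p_t$ at most

$$C\sum_{s\le t}\big(r_s^2|p_{s-1}|+r_s|\phi^Ty_s|\big)\le Cc_0^2\max_{s<t}|p_s|+C\Big(\sum_{s\le t}(\phi^Ty_s)^2\Big)^{1/2}.$$

Let $f(t)=\mathbb E\max_{s\le t,\,s<T}|p_s|^2$. This is finite because $\phi$ is in the range of $\mathcal E$ and $|S_s|\le1$. From (8) and (10),

$$f(t)\le Cc_0^4f(t)+\frac CN\sum_{s<t}\big(\rho^2+f(s)\big).$$

Fix $c_0$ small enough that $Cc_0^4\le1/2$. Gronwall's inequality gives $f(N)\le C\rho^2$, and hence $\mathbb E\sum_t(\phi^Ty_t)^2\le C\rho^2$.

Next consider $\phi^T(G_t-G_0)\phi$ for $t<T$. The remainders in (7) contribute at most $C\sum_s\big(r_s^2|p_{s-1}|^2+(\phi^Ty_s)^2\big)$, summed over $s\le t$. To the main terms we apply (8) with $p=1$ and the second bound in (10). This gives

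$$\mathbb E\max_{t<T}|\phi^T(G_t-G_0)\phi|\le C|\mathcal E^T\phi|^2.$$

The vector $z_t$ is independent of $G_{t-1}$ and of the event $\{t\le T\}$. We may therefore integrate over $\phi=z_t$, obtaining

$$\mathbb E[\,|\beta_t|;\ t\le T]\le C\delta^2/N. \tag{11}$$

#### 2.2.3 The recursion rarely stops

Let $A_t=\sum_{s\le t}\mathcal E^T\mathcal L_s\mathcal E$ and $\varphi(t)=\mathbb E\max_{s\le t,\,s<T}|S_s|^2$. By (8), (9) and (11),

$$\mathbb E\varrho_t+\mathbb E\max_{s\le t}|A_s|^2\le C\delta^2+\frac CN\sum_{s<t}\varphi(s).$$

By (7), we have $|S_t-A_t|\le C\varrho_t$ whenever $t\le T$ and $\varrho_t\le c_0^2$. Thus $\varphi(t)$ is at most a constant times the left side above. Gronwall's inequality now gives

$$\mathbb E\varrho_N+\mathbb E\max_t|A_t|^2+\mathbb E\max_{t<T}|S_t|^2\le C\delta^2. \tag{12}$$

If $T\le N$, then either $\varrho_T>c_0^2$ or $|A_T|+C\varrho_T>1$. Hence $\mathbb P(T\le N)\le C\delta^2$.

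Along the segment from $K^{-1}-hW_{t-1}$ to $K^{-1}-hW_t$, the determinant is multiplied by

$$(1-s\alpha_t)^2-g_t(shD_t+s^2\beta_t),\qquad0\le s\le1.$$

This is positive for $t<T$. On the event $T>N$, the matrix $K^{-1}-hW=(h/\mu)(L-\mu RR^T)$ is therefore invertible and has exactly $k$ negative eigenvalues. Equivalently, $\hat\lambda_k>1/\mu>\hat\lambda_{k+1}$.

#### 2.2.4 The first order term

For all $t\le N$, define $S_0^\circ=0$ and

$$S_t^\circ-S_{t-1}^\circ=\tilde D_ta_ta_t^T+a_ty_t^{\circ T}+y_t^\circ a_t^T,\qquad y_t^\circ=\mathcal E^Tz_t+S_{t-1}^\circ\zeta_t.$$

Split matrices into blocks according to $\mathbb R^{n+1}\oplus\mathbb R^d$. The $(2,2)$ block of $S_t^\circ$ vanishes, and $S_{t-1}^\circ\zeta_t=\sum_{s<t}\langle z_s,z_t\rangle a_s$. The $(1,1)$ block of $S_N^\circ$ is thus $F^TK(hW')KF$.

For $t<T$, the difference $U_t=S_t-S_t^\circ$ satisfies

$$U_t=B_t+\sum_{s\le t}\big(a_s(U_{s-1}\zeta_s)^T+(U_{s-1}\zeta_s)a_s^T\big). \tag{13}$$

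Here $B_t$ is the sum of $S_t-A_t$ and the terms

$$\tilde D_s(\bar x_s\bar x_s^T-a_sa_s^T)+(\bar x_s-a_s)\bar y_s^T+\bar y_s(\bar x_s-a_s)^T,\qquad s\le t.$$

Each of these terms has bracket at most $C(\delta^2+|S_{s-1}|^2)^2/N$. By (8) with $p=1$ and (12), we get $\mathbb E\max_{t<T}|B_t|\le C\delta^2$.

The sum in (13) has zero $(2,2)$ block. The increments of its $(1,2)$ block have bracket at most $C|U^{22}_{s-1}|^2/N$. Those of its $(1,1)$ block have bracket at most $C|U^{12}_{s-1}|^2/N$. Applying (8) with $p=1$ to these blocks in turn gives $\mathbb E\max_{t<T}|U_t|\le C\delta^2$.

Finally, $\mathcal R-\mathcal R_0$ and $\mathcal R_1$ are corresponding submatrices of $S_N$ and $S_N^\circ$. Taking $\Omega=\{T>N\}$, we have proved the following.

**Lemma A.** *If $k\le n/2$ and $\delta_k\le1$, there is an event $\Omega$ on which $\hat\lambda_k>1/\mu>\hat\lambda_{k+1}$, and*

$$\mathbb P(\Omega^c)+\mathbb E\big[\,|\mathcal R-\mathcal R_0|^2+|\mathcal R-\mathcal R_0-\mathcal R_1|\,;\ \Omega\big]\le C\delta_k^2.$$

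### 2.3 Accuracy of the projected trajectory

The matrix $\mathcal R_0$ has eigenvectors $u_j$ and eigenvalues

$$\nu_j=\frac{\mu_j}{k(\mu_j-\mu)}.$$

By (3), we have $\|\mathcal R_0\|\le C$ and $-\nu_k\asymp\nu_{k+1}\asymp1$. Moreover, $\nu_k$ is the smallest eigenvalue and lies at distance at least $c$ from the others.

On $\Omega$, the smallest eigenvalue of $\mathcal R$ is $\hat\nu=k^{-1}(1-\mu\hat\lambda_k)^{-1}$, with eigenvector $\hat u_k$. Let $\Omega'$ be the part of $\Omega$ on which $|\mathcal R-\mathcal R_0|$ is below a small absolute constant. Then $\mathbb P(\Omega'^c)\le C\delta_k^2$.

On $\Omega'$, the Weyl and Davis–Kahan inequalities give

$$|\hat\nu-\nu_k|+\sin\theta_k\le C|\mathcal R-\mathcal R_0|.$$

Also $|\hat\nu-\nu_k|\asymp k|\hat\lambda_k/\lambda_k-1|$, because $\hat\nu^{-1}-\nu_k^{-1}=k\mu(\lambda_k-\hat\lambda_k)$. Lemma A now yields our first result, which is trivial when $\delta_k>1$.

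**Theorem 1.** *For every dimension, every step distribution with mean zero and $\operatorname{Tr}\Sigma=1$, and all $n\ge8$ and $1\le k\le n/2$,*

$$\mathbb E\,\mathrm{err}_k^2\le C\delta_k^2.$$

Thus if $j<k$ and $\delta_k\to0$, the projection onto components $j$ and $k$ follows the Lissajous curve $(\sqrt{\lambda_j}u_j(t),\sqrt{\lambda_k}u_k(t))$, up to signs. The relative root mean square error in each coordinate is $O_{\mathbb P}(\delta_k)$.

The same argument gives lower bounds when $\delta_k\le1$. On $\Omega'$ we have $|(\mathcal R-\hat\nu)u_k|\le C\sin\theta_k$, so

$$|u_{k+1}^T(\mathcal R-\mathcal R_0)u_k|\le C\sin\theta_k,\qquad|u_k^T(\mathcal R-\mathcal R_0)u_k|\le C\,\mathrm{err}_k.$$

For $j\in\{k,k+1\}$,

$$|u_j^T\mathcal R_1u_k|=k\mu\sqrt{\lambda_j\lambda_k}\,|\nu_j\nu_kw'_{jk}|\asymp k|w'_{jk}|.$$

The definition (1) gives $\mathbb E(kw'_{jk})^2\le C\delta_k^2$. By Cauchy–Schwarz, the complement of $\Omega'$ contributes at most $C\delta_k^2$ to $k\,\mathbb E|w'_{jk}|$.

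Furthermore, $w_{kk}-w'_{kk}$ is nonnegative with mean $-\mathbb Ew'_{kk}$. Hence $\mathbb E|w_{kk}|\le2\,\mathbb E|w'_{kk}|$. Combining these facts with Lemma A, we obtain

$$\mathbb E\,\mathrm{err}_k\ge ck\,\mathbb E|w_{kk}|-C\delta_k^2,\qquad\mathbb E\sin\theta_k\ge ck\,\mathbb E|w'_{k+1,k}|-C\delta_k^2. \tag{14}$$

### 2.4 The condition is also necessary

From now on, limits are taken along a sequence of walks in which $n$, $d$, the step distribution and the indices may all vary. We first show that a single coefficient $w_{jj}$ detects all three terms of (1).

**Lemma B.** *If $j\le N$, $k\le n/2$ and $k\,\mathbb E|w_{jj}|\to0$, then $\delta_k\to0$.*

*Proof.* Put $h=k/n$ and $c_t=s_j(t)$, so that $w:=w_{jj}=|\sum_tc_t\xi_t|^2-1$. For a set $A$ of times, let $w_A$ be the conditional expectation of $w$ given the steps in $A$. Then $\mathbb E|w_A|\le\mathbb E|w|$.

Let $\bar w$ be the average of $w_A$ over all subsets $A$. Expanding the square shows that, for disjoint $A$ and $B$,

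$$\sum_tc_t^2D_t=4\bar w-w,\qquad2\sum_{s\in A,\,t\in B}c_sc_t\langle\xi_s,\xi_t\rangle=w_{A\cup B}-w_A-w_B.$$

Both sums are therefore $o(1/k)$ in $L^1$.

Since $\sum_tc_t^2=1$ and $c_t^2\le2/n$, at least $n/4$ times satisfy $c_t^2\ge1/(2n)$. Choose disjoint sets $A,B$ of $p=\lfloor n/8\rfloor$ such times. By symmetrization and Khintchine's inequality for linear and bilinear forms (de la Peña & Giné, 1999), the $L^1$ norm of each sum above is at least a constant times the expected Euclidean norm of its terms. Thus

$$\mathbb E\Big(\sum_{t\in A}h^2D_t^2\Big)^{1/2}\to0,\qquad\mathbb E\Big(\sum_{s\in A,\,t\in B}h^2\langle\xi_s,\xi_t\rangle^2\Big)^{1/2}\to0. \tag{15}$$

We have $\mathbb E\exp(-\sum_Ah^2D_t^2)\le\exp(-cp\,\mathbb E\min\{1,h^2D^2\})$, and the left side tends to one. So the second term of (1) tends to zero. The first expectation in (15) is also at least

$$p\,\mathbb E[hD;\,hD>1]\ \mathbb P(hD\le1)^{p-1}.$$

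The last factor tends to one, so $m_k\to0$.

It remains to treat $\tau$. Put $\tilde\xi=\xi1_{hD\le1}$ and $\tilde\Sigma=\mathbb E\tilde\xi\tilde\xi^T$, so that $h|\tilde\xi|^2\le2$. Let

$$Q=\sum_{s\in A,\,t\in B}h^2\langle\tilde\xi_s,\tilde\xi_t\rangle^2,\qquad q=\mathbb EQ=p^2h^2|\tilde\Sigma|^2.$$

Only terms sharing an index are correlated. Therefore

$$\operatorname{Var}Q\le p^2h^4\,\mathbb E\langle\tilde\xi_1,\tilde\xi_2\rangle^4+2p^3h^4\,\mathbb E(\tilde\xi^T\tilde\Sigma\tilde\xi)^2\le4q+4q^{3/2}.$$

The Paley–Zygmund inequality gives $\mathbb P(Q>q/2)\ge c\min(q,1)$. Since $Q\to0$ in probability by (15), we get $q\to0$. Finally,

$$k\sqrt\tau\le k|\tilde\Sigma|+k\operatorname{Tr}(\Sigma-\tilde\Sigma)\le C\sqrt q+2m_k\to0.\qquad\square$$

At a single index, the error term in (14) might cancel the main term. We get around this by summing over many scales, using two properties of the nondecreasing sequence $\delta_k$.

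Suppose that $\delta_k\le1$. If $k\le k'\le\min(2k,n/2)$, then $m_{k'}\le2m_k+2n\,\mathbb P(D>n/(2k))\le2\delta_k+8\delta_k^2$. Hence

$$\delta_{k'}\le C\delta_k. \tag{16}$$

Next, $m_j\le(j/k)m_k$ for $j\le k$, and $\sum_{i\ge0}2^i\min\{1,4^{-i}x^2\}\le4\min\{x^2,|x|\}$. If $k$ is a power of two, it follows that

$$\sum_{j=k,\,k/2,\,\dots,\,1}\frac kj\,\delta_j^2\le C(\delta_k^2+m_k)\le C. \tag{17}$$

Now assume that $\max_{k\le k_*}\mathbb E\,\mathrm{err}_k\to0$, where $1\le k_*\le n/2$. By (2),

$$\hat\lambda_1\cos^2\theta_1\le\lambda_1(1+w_{11})\le\hat\lambda_1,$$

so $w_{11}\to0$ in probability. Since $w_{11}\ge-1$ and has mean zero, $\mathbb E|w_{11}|\to0$. Lemma B gives $\delta_1\to0$.

Suppose that $\delta_{k_*}$ stays bounded away from zero along a subsequence. Let $k$ be the largest power of two with $k\le k_*$ and $\delta_k\le1$. By (16), $\delta_k$ stays bounded away from zero, and therefore $k\to\infty$. By Lemma B there is a number $c_1>0$ such that eventually $k\,\mathbb E|w_{jj}|\ge c_1$ for every $j\le k$.

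For any fixed $M$, (14) and (17) then give

$$\sum_{j=k,\,k/2,\,\dots,\,k/2^{M-1}}\frac kj\,\mathbb E\,\mathrm{err}_j\ge cc_1M-C.$$

The left side tends to zero, which is impossible if $M$ is large. Together with Theorem 1, this proves our main result.

**Theorem 2.** *Consider any sequence of random walks with independent identically distributed steps of mean zero and $\operatorname{Tr}\Sigma=1$, and any indices $1\le k_*\le n/2$. Then*

$$\max_{k\le k_*}\mathbb E\,\mathrm{err}_k\to0\qquad\text{if and only if}\qquad\delta_{k_*}\to0.$$

## 3 Generalizations

### 3.1 The variance law outlasts the Lissajous curves

Much less is needed if we ask only for a small relative error in the variance. Suppose that $k=o(n)$ and

$$\sigma:=k\tau+\mathbb E\min\{|D|,\,kD^2/n\}\to0.$$

Put $t_j^2=\lambda_j/(\lambda_j+\lambda_k)$, so that $\sum_jt_j^2\le Ck$, and let $Y=(t_iw_{ij}t_j)$.

Split $W$ into $W'-\mathbb EW'$ and a diagonal remainder, whose entries have $L^1$ norm at most $2\sigma$. The first part contributes to $Y$ a matrix with expected squared Frobenius norm at most $Ck\sigma$. The second contributes a matrix with expected trace norm at most $Ck\sigma$.

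For $0<\gamma<1$, we can therefore write $Y$ as a symmetric matrix of operator norm at most $\gamma$ plus one of rank $q$, where $\mathbb Eq\le Ck\sigma/\gamma^2$. When $q<k$, (2) and interlacing give

$$(1-\gamma)\lambda_{k+q}-\gamma\lambda_k\le\hat\lambda_k\le(1+\gamma)\lambda_{k-q}+\gamma\lambda_k.$$

Since $q/k\to0$ in probability and $\gamma$ is arbitrary, $\hat\lambda_k/\lambda_k\to1$ in probability.

The same splitting gives $\max_j\mathbb E|w_{jj}|\to0$. Hence $\operatorname{Tr}\Gamma$ is asymptotic in probability to $\sum_j\lambda_j=(n^2-1)/6$. We conclude the following.

**Proposition 3.** *If $k=o(n)$ and $\sigma\to0$, the explained variance ratio satisfies*

$$\frac{\hat\lambda_k}{\operatorname{Tr}\Gamma}=(1+o_{\mathbb P}(1))\,\frac6{\pi^2k^2}.$$

For uniformly integrable $|\xi|^2$, this covers all $k=o(\min(n,1/\tau))$. By contrast, Theorem 2 requires $k=o(1/\sqrt\tau)$.

### 3.2 The cosine shape itself fails at the threshold

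The quantity $\mathrm{err}_k$ combines shape and variance. With more moments we can treat the shape alone. Put $v=\mathbb ED^2$ and $\varepsilon^2=\tau+v/n$, and define the Lyapunov ratio

$$\ell=\varepsilon^{-4}\Big(\operatorname{Tr}\Sigma^4+\frac{\mathbb E(\xi^T\Sigma\xi)^2}{n}+\frac{\mathbb E\langle\xi_1,\xi_2\rangle^4}{n^2}+\frac{\mathbb ED^4}{n^3}\Big).$$

Assume that these quantities are finite. The diagonal entries of $W$ are uncorrelated with the others, so

$$\mathbb Ew_{ij}w_{lm}=\tau(1_{i=l,\,j=m}+1_{i=m,\,j=l})+(v-2\tau)\sum_ts_i(t)s_j(t)s_l(t)s_m(t). \tag{18}$$

The last sum is evaluated using

$$s_i(t)s_j(t)=\frac1n\Big(\cos\frac{\pi(i-j)t}n-\cos\frac{\pi(i+j)t}n\Big). \tag{19}$$

It has modulus at most $4/n$, and it vanishes unless $i\pm j\pm l\pm m\equiv0\pmod{2n}$ for some choice of signs. For $i=l=k$ and $j=m=k+1$ it equals $1/n$ or $3/(2n)$. Thus $\mathbb Ew_{k+1,k}^2\ge\varepsilon^2/2$.

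Section 6 of the supplementary material shows that $\mathbb Ew_{k+1,k}^4\le C(1+\ell)\varepsilon^4$. Hölder's inequality then gives

$$\mathbb E|w_{k+1,k}|\ge c(1+\ell)^{-1/2}\varepsilon.$$

We also have $m_k\le k^2\varepsilon^2$. It follows that $\delta_k^2\le2k^2\varepsilon^2$ when $k\varepsilon\le1/2$, and that $k\,\mathbb E|w_{k+1,k}-w'_{k+1,k}|\le Ck^2\varepsilon^2$. Theorem 1 and (14) now give the following bounds, which are trivial when $k\varepsilon>1/2$.

**Theorem 4.** *For $1\le k\le n/2$,*

$$c(1+\ell)^{-1/2}k\varepsilon-Ck^2\varepsilon^2\le\mathbb E\sin\theta_k\le Ck\varepsilon.$$

*In particular, if $\ell$ is bounded and $\varepsilon\to0$, then $\max_{k\le k_*}\mathbb E\sin\theta_k\to0$ if and only if $k_*\varepsilon\to0$.*

For the last assertion, if $k_*\varepsilon\not\to0$, pass to a subsequence and choose $k\le k_*$ with $k\varepsilon$ tending to a small positive constant.

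### 3.3 Random walks in the critical window

We now take $k$ at the threshold. Assume that

$$k\to\infty,\quad k/n\to0,\quad k^2\tau\to a^2,\quad k^2v/n\to b^2,\quad\ell=O(k^{-\gamma}), \tag{20}$$

where $a>0$, $b\ge0$ and $\gamma>0$ are constants.

Label the cosine $u_{k+j}$ by $j\in I_n=\{1-k,\dots,N-k\}$. By (2), the matrix of $\frac k2(I-\Gamma/\lambda_k)$ in this basis is

$$H_{ij}=E_j1_{i=j}-r_iV_{ij}r_j, \tag{21}$$

where

$$r_j=\sqrt{\lambda_{k+j}/\lambda_k},\qquad E_j=\tfrac k2(1-r_j^2),\qquad V_{ij}=\tfrac k2w_{k+i,k+j}.$$

For fixed $j$, we have $r_j\to1$ and $E_j\to j$. The central limit theorem in Section 6, together with (18) and (19), shows that every fixed block of $H$ converges in law to the corresponding block of

$$H^\infty_{ij}=j\,1_{i=j}-\frac a2\,g_{ij}-\frac b{2\sqrt2}\big(g'_{|i-j|}-g''_{i+j}\big),\qquad i,j\in\mathbb Z. \tag{22}$$

Here the variables $g,g',g''$ are centered Gaussians, independent except that $g_{ij}=g_{ji}$. The variables $g_{jj}$ and $g'_0$ have variance $2$, and all others have variance $1$. The first random term comes from the inner products between different steps. The Toeplitz and Hankel terms come from the step lengths.

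Convergence of fixed blocks does not by itself imply convergence of eigenvectors, since the rows of (22) are not square summable. Section 7 supplies the missing control and proves the next theorem. For a symmetric matrix indexed by an interval of integers, we label its eigenvalues in increasing order by that interval.

**Theorem 5.** *Let $J\to\infty$ through powers of two. Almost surely, for every $m\in\mathbb Z$, the eigenvalue labeled $m$ of $(H^\infty_{ij})_{|i|,|j|\le J}$ converges to a limit $\chi_m$. Its eigenvector converges up to sign to a unit vector $\psi_m\in\ell^2(\mathbb Z)$, which is not of the form $\pm e_j$.*

*Under (20), jointly for any finite set of $m$,*

$$\Big(\frac k2\Big(1-\frac{\hat\lambda_{k+m}}{\lambda_k}\Big),\ \big(\langle\hat u_{k+m},u_{k+j}\rangle\big)_{j\in I_n}\Big)\ \Longrightarrow\ (\chi_m,\psi_m).$$

*The vectors are extended by zero, and their convergence in law is in the norm topology of $\ell^2(\mathbb Z)$, modulo sign.*

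## 4 Comparison of step distributions

The table evaluates (1) for several walks, always with $k\le n/2$. In the last two rows, the direction of a step is uniform on the sphere and its length is independent, with a fixed distribution.

| Steps | $\delta_k\to0$ if and only if |
|---|---|
| Gaussian, any covariance | $k=o(\tau^{-1/2})$ |
| Constant length, any centered distribution of directions | $k=o(\tau^{-1/2})$ |
| Random length with $0<v<\infty$ | $k=o(\min(\sqrt d,\sqrt n))$ |
| Random length with $\mathbb P(D>x)\asymp x^{-p}$ as $x\to\infty$, $1<p<2$ | $k=o(\min(\sqrt d,n^{1-1/p}))$ |

In the first row $v=2\tau$, and in the second $D=0$. In the third, the middle term of (1) has order $k^2/n$. In the fourth it has order $n(k/n)^p$. In both of these rows, $m_k$ is at most of the same order as the middle term.

The moment conditions of Section 3 are also easy to check. Gaussian steps have $\ell\le\operatorname{Tr}\Sigma^4/\tau^2+C/n$, so $\ell$ is bounded for every covariance. The simple random walk on $\mathbb Z^d$ has $\ell=1/d+1/n+d/n^2$.

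In the third row, a finite eighth moment of the length gives $\ell=O(1/d+1/n)$. If $d/n$ and $k/\sqrt d$ tend to positive constants, Theorem 5 then applies with both $a$ and $b$ positive.

## 5 Conclusions

We have found a necessary and sufficient condition for the first $k\le n/2$ PCA components of a random walk to have the shapes and variances of the infinite dimensional limit. It requires no moments beyond the variance and no independence between coordinates. Both the overlaps between steps and the fluctuations of their lengths limit the number of accurate components. In the critical window, these two effects appear as separate terms of a universal random matrix.

Our results concern independent steps in flat space. We have not treated momentum, a confining potential, or the serial dependence that Onatski & Wang (2021) allow for a fixed number of components.

# Supplementary material

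## 6 Fourth moment estimates

The following is a quantitative form of the martingale argument of Hall (1984). Let $Y=\sum_{s,t}c_{st}W_{st}$, where $c_{st}=c_{ts}$ and $|c_{st}|\le2/n$. Each $w_{ij}$ has this form, and $\mathbb EY^2\le C\varepsilon^2$.

The martingale increments of $Y$ are

$$Y_t=c_{tt}D_t+2\langle\xi_t,f_t\rangle,\qquad f_t=\sum_{s<t}c_{st}\xi_s.$$

Given $\xi_t$, the inner product is a sum of independent centered variables. Thus

$$\mathbb E\langle\xi_t,f_t\rangle^4\le Cn^{-2}\mathbb E(\xi^T\Sigma\xi)^2+Cn^{-3}\mathbb E\langle\xi_1,\xi_2\rangle^4,$$

and so $\sum_t\mathbb EY_t^4\le C\ell\varepsilon^4$.

With $\omega=\mathbb E[D\xi]$, the total conditional variance is

$$\mathcal V=\sum_t\big(c_{tt}^2v+4c_{tt}\langle\omega,f_t\rangle+4f_t^T\Sigma f_t\big).$$

Cauchy–Schwarz applied to $\omega^T\Sigma\omega=\mathbb E[D\,\xi^T\Sigma\omega]$ gives $\omega^T\Sigma\omega\le v\|\Sigma\|^2$. The second part of $\mathcal V$ combines the variables $\langle\omega,\xi_s\rangle$ with coefficients $O(1/n)$. Its variance is therefore at most $Cv\|\Sigma\|^2/n\le C\ell^{1/2}\varepsilon^4$.

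The third part combines the variables $\xi_s^T\Sigma\xi_{s'}$ with coefficients $O(1/n)$. Its variance is at most $C\operatorname{Tr}\Sigma^4+C\,\mathbb E(\xi^T\Sigma\xi)^2/n$. Altogether,

$$\sum_t\mathbb EY_t^4\le C\ell\varepsilon^4,\qquad\operatorname{Var}\mathcal V\le C(\ell+\ell^{1/2})\varepsilon^4. \tag{23}$$

We use two standard results from Hall & Heyde (1980). Rosenthal's inequality, $\mathbb EY^4\le C(\mathbb E\mathcal V^2+\sum_t\mathbb EY_t^4)$, gives $\mathbb EY^4\le C(1+\ell)\varepsilon^4$.

The martingale central limit theorem gives asymptotic normality when the conditional variance converges to a constant and the sum of fourth moments of the increments tends to zero. By (23), it applies under (20) to every fixed linear combination of the $V_{ij}$. The limiting covariance is that of (22), because (19) gives

$$n\sum_ts_{k+i}s_{k+j}s_{k+l}s_{k+m}\to\tfrac12(1+1_{i=j})1_{|i-j|=|l-m|}+\tfrac12\,1_{i+j=l+m}.$$

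We also need a rate for the fourth moments when $\ell\le1$. Expanding one increment at a time gives

$$\mathbb E[Y^4-6Y^2\mathcal V+3\mathcal V^2]=\sum_t\mathbb E\Big[4Y_t^3\sum_{s<t}Y_s+Y_t^4-3(\mathbb E_{t-1}Y_t^2)^2\Big].$$

The sum of the first terms on the right is bounded by

$$4\max_t\Big|\sum_{s<t}Y_s\Big|\,\Big(\sum_tY_t^2\Big)^{1/2}\Big(\sum_tY_t^4\Big)^{1/2}.$$

By the inequalities of Hölder, Doob and Burkholder, the right side of the identity is therefore $O(\ell^{1/2}\varepsilon^4)$. Replacing $\mathcal V$ by its mean $\mathbb EY^2$ and using (23), we obtain

$$|\mathbb EY^4-3(\mathbb EY^2)^2|\le C\ell^{1/4}\varepsilon^4. \tag{24}$$

By polarization, the same bound holds for the joint fourth cumulant of any four of the $w_{ij}$.

## 7 Details of the critical window

Constants in this section may depend on the sequence in (20) and on a fixed label $m$. We write $\mathrm i=\sqrt{-1}$. We treat (21) and (22) together, taking $r_j=1$ and $E_j=j$ in the second case.

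For an interval $I$, let $H_I$ be the corresponding block and $\chi_m(I)$ its eigenvalue labeled $m$. Let $\mathcal G_I$ be $(H_I-\mathrm i)^{-1}$ extended by zero to $\ell^2(\mathbb Z)$.

Let $J$ be a large power of two. We compare $I=[-J,J]$ with $I'=[-2J,2J]$. For the walk, we stop at the largest power of two $J_*\le k^{\min(\gamma/4,\,1/2)}$, and at this last scale we take $I'=I_n$. We will prove that

$$\mathbb P\Big(|\chi_m(I')-\chi_m(I)|+\|\mathcal G_{I'}-\mathcal G_I\|>CJ^{-1/16}\Big)\le CJ^{-1/20}. \tag{25}$$

### 7.1 Cancellation between high and low frequencies

Put $O=I'\setminus I$, $\eta=J^{1/16}$ and $q_j=r_j^2/(E_j-\mathrm i\eta)$. We claim that

$$\max_{I'}|q_j|\le\frac C\eta,\quad\max_O|q_j|\le\frac CJ,\quad\sum_{I'}|q_j|\le C\log J,\quad\Big|\sum_Oq_j\Big|\le\frac{C\eta\log J}J. \tag{26}$$

For the limiting matrix this follows directly, pairing $j$ with $-j$ for the last bound.

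For the walk, $r_j\asymp1$ when $|j|\le k/2$. By (3), for $j\ne0$,

$$|E_j|\ge c\min(|j|,k),\qquad\frac{r_j^2}{E_j}=\frac2k\,\frac{\mu_k}{\mu_{k+j}-\mu_k},\qquad\frac{r_j^2}{|E_j|}\asymp\frac k{|j|(2k+j)}.$$

These give the first three bounds, since $\log k\le C\log J_*$.

For the fourth bound, note that $q_j-r_j^2/E_j=\mathrm i\eta q_j/E_j$. It therefore suffices to show that $\sum_Or_j^2/E_j=O(1/J)$. Since $|\mu_{k+j}+\mu_{k-j}-2\mu_k|\le Cj^2/n^2$, the terms at $j$ and $-j$ sum to $O(1/k)$ for $0<j\le k/2$. As $J^2\le k$, this settles every scale but the last.

For the last scale, we also need the sum over all $j\ne0$ to be $O(1/k)$. The numbers $\cos(\pi l/n)$, $1\le l\le N$, are the zeros of a Chebyshev polynomial $P$ of the second kind. Its differential equation gives $(1-x^2)P''=3xP'$ at each zero. Taking $x=\cos(\pi k/n)$ yields

$$\sum_{l\ne k}\frac{\mu_k}{\mu_l-\mu_k}=(1-x)\frac{P''(x)}{2P'(x)}=\frac{3x}{2(1+x)}=O(1).$$

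This completes the proof of (26).

### 7.2 Weighted moment bounds

In both models, the matrix $V$ has the following properties. For the walk they follow from (18), (19) and (24).

1. The covariance $\mathbb EV_{ij}V_{lp}$ is bounded. Given any three of its indices, it vanishes for all but $C$ values of the fourth.
2. For given $i,l$, the quantity $\mathbb EV_{ij}V_{jl}$ has the same value for all but $C$ values of $j$.
3. Every fourth moment differs from the sum over its three pairings by at most $C/J$.

Let $Z_{ij}=|q_i|^{1/2}V_{ij}|q_j|^{1/2}$ on $I'$. Expand $\mathbb E\operatorname{Tr}Z^4$ using property 3. In each pairing, property 1 restricts one summation index to at most $C$ values. The same argument applies to the block $Z_{OO}$. By (26),

$$\mathbb E\|Z\|^4\le\frac{C\log^4J}\eta,\qquad\mathbb E\|Z_{OO}\|^4\le\frac{C\log^4J}J.$$

Next put $B_{il}=\sum_{j\in O}q_jV_{ij}V_{jl}$. Property 2 and (26) give $|\mathbb EB_{il}|\le C\eta\log J/J$. In $\mathbb E|B_{il}|^2$, one pairing gives $|\mathbb EB_{il}|^2$, and the other two again restrict a summation index. Thus $\mathbb E|B_{il}|^2\le C\log^2J/J$.

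Let $U$ be the diagonal unitary matrix with entries $q_j/|q_j|$. The matrix $Z_{IO}UZ_{OI}$ has entries $|q_i|^{1/2}B_{il}|q_l|^{1/2}$, so its expected squared Frobenius norm is at most $C\log^4J/J$. By Markov's inequality, with probability at least $1-CJ^{-1/20}$,

$$\|Z\|\le\tfrac18,\qquad\|Z_{OO}\|+\|Z_{IO}UZ_{OI}\|\le J^{-1/8}. \tag{27}$$

### 7.3 Enlarging the window

Assume (27), and regard all blocks as matrices on $I'$ by padding with zeros. Let $H(s)$, $0\le s\le1$, be the segment from $H_I\oplus\operatorname{diag}(E_j)_{j\in O}$ to $H_{I'}$. Put

$$\Delta=\operatorname{diag}\big(|E_j-\mathrm i\eta|^{-1/2}\big),\qquad Z(s)=Z_{II}+s(Z-Z_{II}),\qquad Q=(U^{-1}-Z(s))^{-1}.$$

Then $\|Q\|\le2$ and $Q^T=Q$. The resolvent $G(s)=(H(s)-\mathrm i\eta)^{-1}$ equals $\Delta Q\Delta$, and

$$G'(s)=\Delta Q(Z_{IO}+Z_{OI}+Z_{OO})Q\Delta.$$

From $Q=U+UZ(s)Q$ we get

$$Z_{IO}Q\Delta=Z_{IO}U\Delta+s(Z_{IO}UZ_{OI}+Z_{IO}UZ_{OO})Q\Delta.$$

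The entries of $\Delta$ are at most $\eta^{-1/2}$, and on $O$ they are at most $CJ^{-1/2}$. The last identity, its transpose and (27) therefore give

$$\eta\|G'(s)\|\le CJ^{-1/8}. \tag{28}$$

Since $\|(H(s)-\mathrm i\eta)(H(s)-\mathrm i)^{-1}\|\le\eta$, the derivative of $(H(s)-\mathrm i)^{-1}$ has norm at most $\eta^2\|G'(s)\|\le CJ^{-1/16}$. Also $\|(H(0)-\mathrm i)^{-1}-\mathcal G_I\|\le C/J$. This proves the resolvent bound in (25).

For the eigenvalue bound, consider any segment of symmetric matrices, with resolvent $G(s)$ at $\mathrm i\eta$. An ordered eigenvalue $\chi(s)$ satisfies $\chi'=\psi^TH'\psi$ almost everywhere, for a unit eigenvector $\psi$. Hence

$$\Big|\frac d{ds}\arctan\frac{\chi(s)}\eta\Big|\le\eta\|G'(s)\|. \tag{29}$$

Apply this first to the segment from $\operatorname{diag}(E_j)_{j\in I}$ to $H_I$. The same factorization bounds the right side by $4\|Z\|\le1/2$. Since $E_m$ is bounded, we obtain $|\chi_m(I)|\le\eta$ for large $J$.

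We have $E_j\le-cJ$ for $j<-J$, and $E_j\ge cJ$ for $j>J$. So $\chi_m(I)$ is also the eigenvalue of $H(0)$ labeled $m$. Now (28) and (29) give

$$|\chi_m(I')-\chi_m(I)|\le C\eta J^{-1/8}=CJ^{-1/16}.$$

This proves (25).

### 7.4 Passing to the limit

For the matrix (22), the estimate (25) and the Borel–Cantelli lemma show that, almost surely, $\chi_m([-J,J])\to\chi_m$ for every $m$ and $\mathcal G_{[-J,J]}\to\mathcal G$ in operator norm.

The limit $\mathcal G$ is compact, normal and equal to its transpose. Its nonzero eigenvalues have the form $(x-\mathrm i)^{-1}$ with $x$ real, and the corresponding eigenspaces have real bases. We call such an $x$ a *level*. Each $\chi_m$ is a level. Since all the $\chi_m$ are finite, $\mathcal G$ has infinite rank.

For the walk, sum (25) over the scales from a fixed $J$ to $J_*$. The pair $(\chi_m(I_n),\mathcal G_{I_n})$ is within $CJ^{-1/16}$ of its counterpart on $[-J,J]$, except with probability $CJ^{-1/20}$. This holds uniformly far along the sequence. Fixed blocks converge in law, so letting $J\to\infty$ gives

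$$(\chi_m(I_n),\mathcal G_{I_n})\Longrightarrow(\chi_m,\mathcal G),$$

jointly for finitely many $m$.

The spectral projection of a simple isolated eigenvalue is continuous in operator norm. It remains to show that, almost surely, all levels are simple and none has a coordinate vector as its eigenvector.

Freeze all the Gaussian variables except one $g_{jl}$. By Fubini's theorem, for almost every frozen configuration the limit exists for almost every value of $g_{jl}$. Two such values change (22) by a finitely supported symmetric matrix $B$, which is nonzero because $a>0$. Passing to the limit in the resolvent identity gives

$$\mathcal G-\tilde{\mathcal G}=\mathcal GB\tilde{\mathcal G}=\tilde{\mathcal G}B\mathcal G. \tag{30}$$

In particular, eigenvectors $f,\tilde f$ at levels $x,\tilde x$ satisfy

$$(\tilde x-x)f^T\tilde f=f^TB\tilde f. \tag{31}$$

First vary $g_{jj}$. Suppose that a multiple level $x$ has an eigenvector that is nonzero at $j$. It also has an eigenvector that vanishes at $j$, and by (30) this one persists for every admissible value of $g_{jj}$. Thus $x$ belongs to a countable set that does not depend on $g_{jj}$. By (31), for each such $x$ at most one value of $g_{jj}$ permits an eigenvector that is nonzero at $j$. The event therefore has probability zero. A union over $j$ proves simplicity.

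Now vary $g_{jl}$ with $l\ne j$. If $e_j$ is an eigenvector at a level for two different values, then (31) shows that the levels agree. Equation (30) then gives $\mathcal Ge_l=0$. So, with probability one, it cannot happen that $e_j$ is an eigenvector at a level while $\mathcal Ge_l\ne0$. Since $\mathcal G$ has infinite rank, some $l\ne j$ has $\mathcal Ge_l\ne0$. A union over $j$ and $l$ completes the proof of Theorem 5. $\square$
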